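# A converse to the semismoothness theorem for integral functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrals of positive parts of continuously differentiable functions are known to be semismooth. In this paper we determine how far this conclusion can be strengthened. A function of two variables is such an integral, locally and up to an additive constant, if and only if it is lower-$C^1$ and all its subdifferentials are centrally symmetric. In any dimension these integrals are characterized by a termwise form of submonotonicity. Examples show that, from dimension three on, no condition on the shapes of the individual subdifferentials singles them out among lower-$C^1$ functions.

**Keywords:** Integral function – Semismoothness – Submonotonicity – Lower-$C^1$ function – Zonoid

## 1. Introduction

Functions of the form

$$F(x)=\int_0^1[g(x,s)]_+\,ds,\qquad x\in\mathbb R^n, \tag{1.1}$$

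with $\alpha_+:=\max\{0,\alpha\}$, and their weighted versions occur in constrained interpolation, option pricing and semi-infinite programming. Dontchev, Qi and Qi [5],[6] proved semismoothness, and then strong semismoothness, of those arising in convex interpolation. Qi, Shapiro and Ling [10, Theorem 2] showed that continuity of $\nabla_xg$ already makes $F$ semismooth, for any finite measure on a compact metric space in place of $ds$. They also discussed the position of these functions among other nonsmooth functions. By the work of Rockafellar [12] and of Qi and Tseng [11], they need not be piecewise smooth.

We ask what the strongest conclusion is that follows from continuity of $\nabla_xg$. Two improvements are easy to obtain: $F$ is lower-$C^1$, and each subdifferential $\partial F(x)$ is a zonoid, hence centrally symmetric. Our main construction shows that in the plane there is no further improvement. Every function with these two properties has the form (1.1), up to a constant, on each relatively compact part of its domain.

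The closest earlier results are of two kinds. Spingarn [14] characterized *maxima* of compact families of $C^1$ functions by submonotonicity of the subdifferential; see also [4]. For *integrals*, the case where $g$ is linear in $x$ is the classical theory of zonoids [2],[13]. The case where $g$ is affine in $x$ is that of infinitely wide ReLU networks, studied through the Radon transform by Ongie, Willett, Soudry and Srebro [9] and through singular sets by E and Wojtowytsch [8]. We know of no earlier converse for integrands that are nonlinear in $x$.

Zonoid theory decomposes the subdifferential into segments at one point at a time. The difficulty is to join the segments belonging to different points along zero sets of $C^1$ functions, when the points of nondifferentiability may be dense. Matching the kinks alone does not suffice. For instance, $(x_1^4+x_2^2)^{1/2}$ and $(4x_1^4+x_2^2)^{1/2}$ have the same subdifferential at their only kink, but their difference is not $C^1$.

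Section 2 gives the necessary conditions and states a characterization valid in every dimension. It is proved in Sections 3 and 4. Section 5 derives the planar result and shows exactly for which zonoids it extends to higher dimensions. Section 6 treats max-functions and norms. The integrands we construct are $C^1$ in $x$, with $g$ and $\nabla_xg$ jointly continuous. We make no claim about the smoother integrands for which [10] proves $p$-order semismoothness.

## 2. Submonotonicity properties of integral functions

Let $X\subset\mathbb R^n$ be open. We call $F:X\to\mathbb R$ an *integral function* if every point of $X$ has an open neighborhood $U$ on which

$$F(x)=c+\int_\Omega[g(x,s)]_+\,d\mu(s), \tag{2.1}$$

where $c$ is a constant and the following assumptions hold.

(A1) $\Omega$ is a compact metric space and $\mu$ is a finite Borel measure.

(A2) Each $g(x,\cdot)$ is Borel and $\mu$-integrable, and each $g(\cdot,s)$ is $C^1$.

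(A3) $G_s(x):=\nabla_xg(x,s)$ is continuous on $U\times\Omega$.

This class is closed under sums and contains all $C^1$ functions. By [10, Corollary 1], $F$ is locally Lipschitz and

$$F'(x,h)=\int_{g(x,s)>0}G_s(x)\cdot h\,d\mu+\int_{g(x,s)=0}[G_s(x)\cdot h]_+\,d\mu. \tag{2.2}$$

Moreover, $\nabla F(x)=\int_{g(x,s)>0}G_s(x)\,d\mu$ wherever $F$ is differentiable.

We write $|\cdot|$ for the Euclidean norm and $\partial F$ for the Clarke subdifferential [3]. A function is *lower-$C^1$* if it is locally a maximum over a compact index set of functions which, together with their gradients, are jointly continuous in the point and the index. Such functions are semismooth and Clarke regular. By [14], a locally Lipschitz $F$ is lower-$C^1$ if and only if, for every $x$ and $\varepsilon>0$,

$$(v-v')\cdot(y-y')\ge-\varepsilon|y-y'| \tag{2.3}$$

for all $y,y'$ near $x$, $v\in\partial F(y)$ and $v'\in\partial F(y')$.

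A compact convex set $Z$ is a *zonoid* if its support function has the form $\sigma_Z(h)=v\cdot h+\int|\xi\cdot h|\,d\nu(\xi)$, where $\nu$ is a finite measure on the unit sphere. Zonoids are centrally symmetric, and for $n\le2$ the converse holds [13, Section 3.5].

The condition we need says that the gradient is nearly a sum of maps with one dimensional ranges, each satisfying an inequality like (2.3).

**Definition.** A locally Lipschitz function $F$ is *termwise submonotone* at $x$ if the following holds for every $\varepsilon>0$. There are a set $D$ of full measure in a neighborhood of $x$, unit vectors $u_1,\dots,u_m$, functions $\theta_i:D\to\mathbb R$, and numbers $\varepsilon_i>0$ with $\sum_i\varepsilon_i\le\varepsilon$, such that $F$ is differentiable on $D$ and, for $y,y'\in D$,

$$\Big|\nabla F(y)-\sum_i\theta_i(y)u_i\Big|\le\varepsilon, \tag{2.4}$$

$$(\theta_i(y)-\theta_i(y'))\,u_i\cdot(y-y')\ge-\varepsilon_i|y-y'|,\qquad i=1,\dots,m. \tag{2.5}$$

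**Proposition 1.** *An integral function is termwise submonotone at every point. It is lower-$C^1$, and its subdifferentials are zonoids.*

*Proof.* Fix $x$ and $\gamma>0$. By (A1) and (A3) there are a ball $U$ about $x$, a finite Borel partition $\{\Omega_i\}$ of $\Omega$, and vectors $\xi_i\ne0$ with $|G_s(y)-\xi_i|\le\gamma$ on $U\times\Omega_i$. Discard the parts of measure zero and put

$$u_i:=\xi_i/|\xi_i|,\qquad \theta_i(y):=|\xi_i|\,\mu\{s\in\Omega_i:g(y,s)>0\}.$$

The left side of (2.4) is at most $\gamma\mu(\Omega)$. For $s\in\Omega_i$ we have

$$(\mathbf 1_{g(y,s)>0}-\mathbf 1_{g(y',s)>0})\,(g(y,s)-g(y',s))\ge0,$$

and the second factor is within $\gamma|y-y'|$ of $\xi_i\cdot(y-y')$. Integration gives (2.5) with $\varepsilon_i=\gamma\mu(\Omega_i)$.

Summing (2.5) gives (2.3), with $3\varepsilon$, for gradients on $D$. This passes to $\partial F$ by taking limits and convex hulls, so $F$ is lower-$C^1$. By regularity, (2.2) is the support function of $\partial F(x)$. Since $\alpha_+=(\alpha+|\alpha|)/2$, this set is a zonoid. □

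The main result is the converse.

**Theorem 1.** *For a locally Lipschitz function $F$ on an open set $X\subset\mathbb R^n$, the following are equivalent.*

(i) *$F$ is an integral function.*

(ii) *$F$ is termwise submonotone at every point of $X$.*

(iii) *For every bounded open $V$ with $\overline V\subset X$ there are a constant $c$ and a function $g$, continuous together with $\nabla_xg$ on $\mathbb R^n\times[0,1]$, such that $F(x)=c+\int_0^1[g(x,s)]_+ds$ on $V$.*

Only (ii)$\Rightarrow$(iii) remains to be proved.

## 3. Approximate representations

We first allow Lipschitz integrands whose gradients have small jumps. For a Lipschitz function $f$ on a ball or cube $U$, let $L_U(f)$ be its Lipschitz constant, and put

$$\omega_U(f):=\operatorname*{ess\,sup}_{y,y'\in U}|\nabla f(y)-\nabla f(y')|,\qquad \omega(f;x):=\lim_{r\downarrow0}\omega_{B(x,r)}(f).$$

Periodic will mean $\mathbb Z^n$-periodic. For periodic $f$, let $L(f)$ be the global Lipschitz constant, and put

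$$\|f\|:=\sup|f|+L(f),\qquad\omega_r(f):=\sup_x\omega_{B(x,r)}(f),\qquad\omega(f):=\sup_x\omega(f;x).$$

By compactness, $\omega_r(f)\downarrow\omega(f)$ as $r\downarrow0$.

A *family* $g=(g_s)$ consists of Lipschitz functions indexed by a finite measure space, jointly measurable in the index and the point, with integrable supremum norms and Lipschitz constants. We denote its measure by $ds$ and put

$$\Phi_g:=\int|g_s|\,ds.$$

We use the following elementary rules.

(R1) $\omega_U\le2L_U$, and $f$ is $C^1$ if and only if $\omega(f;x)=0$ for all $x$.

(R2) If $\chi$ is $C^1$, then $\omega(\chi f;x)=|\chi(x)|\,\omega(f;x)$. If $f(x)\neq0$, then $\omega(|f|;x)=\omega(f;x)$.

(R3) Each of the above seminorms $N$ satisfies $N(\int g_s\,ds)\le\int N(g_s)\,ds$.

Rule (R3) follows by differentiating under the integral almost everywhere and, for the limits $r\downarrow0$, by dominated convergence.

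The local error of representation is

$$e(F;x):=\inf_k\Big\{\int\omega(k_t;x)\,dt+\omega(F-\Phi_k;x)\Big\},$$

where $k$ ranges over families defined near $x$. For periodic $F$ and a periodic family $g$, put $e(F):=\sup_xe(F;x)$ and

$$M(g):=\int\|g_s\|\,ds,\qquad R(g):=\int\omega(g_s)\,ds,\qquad\mathcal E(F,g):=R(g)+\omega(F-\Phi_g).$$

Our goal is a family with $\mathcal E(F,g)=0$. The letter $C$ denotes constants that depend only on $n$.

**Lemma 1.** *If $F$ is termwise submonotone at $x$, then $e(F;x)=0$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $F$ near $x$. Take the data of the definition for some $\varepsilon\le1$, with $D$ of full measure in a small ball $B(x,3r)$. Let $o_i$ be the oscillation of $\theta_i$ on $D_0:=D\cap B(x,r)$.

We first bound $\sum_io_i$. Suppose that $y$ and $y':=2x-y$ belong to $D$ and that $u_i\cdot(y-x)\ge2r$. By (2.5), $\theta_i(y)\ge\theta_i(z)-4\varepsilon_i$ and $\theta_i(y')\le\theta_i(z)+4\varepsilon_i$ for all $z\in D_0$. Hence $o_i$ is finite, and for almost every $y\in B(x,3r)$,

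$$(\theta_i(y)-\theta_i(y'))\,u_i\cdot(y-y')\ge4r\,o_i\mathbf 1_{u_i\cdot(y-x)\ge2r}-48r\varepsilon_i.$$

By (2.4), the sum of the left sides is at most $12r(\Lambda+\varepsilon)$. Averaging over $y$ gives $\sum_io_i\le C(\Lambda+1)$.

Next we separate the level sets of $\theta_i$ by McShane's extension formula. Put $d_i:=2\varepsilon_i+\sqrt{\varepsilon_io_i}$ and $t_i:=\inf_{D_0}\theta_i$. For each integer $j\ge1$ for which $A_{ij}:=\{z\in D_0:\theta_i(z)\ge t_i+jd_i\}$ is nonempty, define

$$k_{ij}(y):=\sup_{z\in A_{ij}}\{d_i\,u_i\cdot(y-z)-\varepsilon_i|y-z|\}.$$

There are at most $o_i/d_i$ such $j$. We have $|\nabla k_{ij}-d_iu_i|\le\varepsilon_i<d_i$ almost everywhere, so the zero set of $k_{ij}$ is null. Clearly $k_{ij}\ge0$ on $A_{ij}$. By (2.5), $k_{ij}(y)\le0$ if $y\in D_0$ and $\theta_i(y)\le t_i+(j-1)d_i$.

Thus, almost everywhere in $D_0$, the number of $j$ with $k_{ij}>0$ is within one of $(\theta_i-t_i)/d_i$. It follows that

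$$\Big|\nabla\sum_j[k_{ij}]_+-(\theta_i-t_i)u_i\Big|\le d_i+\sqrt{\varepsilon_io_i},\qquad\sum_j\omega(k_{ij};x)\le2\sqrt{\varepsilon_io_i}.$$

Use the finite family $(k_{ij}/2)$ and the identity $[k]_+=|k/2|+k/2$. The Cauchy–Schwarz inequality gives $e(F;x)\le C\sqrt{(\Lambda+1)\varepsilon}$, and $\varepsilon$ is arbitrary. □

The next lemma joins local representations. The size of the resulting family is controlled by the largest jump of $\nabla F$, however many neighborhoods are needed.

**Lemma 2.** *Let $F$ be periodic and Lipschitz, with $e(F)<\varepsilon$. Then there is a periodic family $h$ such that*

$$M(h)\le C(\omega(F)+\varepsilon),\qquad\mathcal E(F,h)\le C\varepsilon.$$

*Proof.* Put $A:=\omega(F)+\varepsilon$. Let $1/\rho$ be a large even integer and $r:=\sqrt n\rho\le1$. By compactness we may assume that every ball $B=B(z,3r)$ carries a family $k$ with

$$\int\omega_B(k_t)\,dt+\omega_B(F-\Phi_k)<\varepsilon,\qquad\omega_B(F)\le A. \tag{3.1}$$

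Fix $z\in\rho\mathbb Z^n$ and its family. Write $w_t:=\omega_B(k_t)$, and let $T_z$ be the set of $t$ for which $k_t$ has a zero in $\overline B(z,r)$. We claim that

$$\int_{T_z}L_B(k_t)\,dt\le CA. \tag{3.2}$$

Let $a_t$ be the mean of $\nabla k_t$ on $B$, so that $L_B(k_t)\le|a_t|+w_t$. For $|y|<3r$,

$$|k_t(z+y)|+|k_t(z-y)|-2|k_t(z)|\ge2\big[\,|a_t\cdot y|-|k_t(z)|\,\big]_+-6rw_t.$$

The integral of the left side over $t$ is at most $3r\,\omega_B(\Phi_k)\le6rA$. For $t\in T_z$ we have $|k_t(z)|\le r(|a_t|+w_t)$. The mean of $[\,|a_t\cdot y|-r|a_t|\,]_+$ over $|y|<3r$ is $r|a_t|$ times a positive constant depending on $n$. Averaging over $y$ proves (3.2).

Take a smooth partition of unity $\chi_z$, $z\in\rho\mathbb Z^n$, formed by translates of one function, with supports in $z+(-\rho,\rho)^n$ and $|\nabla\chi_z|\le C/\rho$. Make all choices periodically in $z$, and regard $\chi_zk_t$ as a periodic function. For $t\notin T_z$, $k_t$ has constant sign on $B(z,r)$. So (3.1) and (R2) give

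$$\omega\Big(F-\sum_z\int_{T_z}|\chi_zk_t|\,dt\Big)\le\varepsilon, \tag{3.3}$$

where $z$ runs over one period and $k$ depends on $z$. For $t\in T_z$ we have $\|\chi_zk_t\|\le CL_B(k_t)$ and $\omega(\chi_zk_t)\le w_t$.

Put $q_t:=L_B(k_t)/A+w_t/\varepsilon$ and $\bar q:=\int_{T_z}q_t\,dt\le C$. Indices in $T_z$ with $q_t=0$ contribute nothing, and neither do points $z$ with $\bar q=0$. Replace the measure on $T_z$ by the probability measure $q_t\,dt/\bar q$, and replace $\chi_zk_t$ by $(\bar q/q_t)\chi_zk_t$. This preserves the integrals in (3.3). Every function now satisfies $\|\cdot\|\le CA$ and $\omega(\cdot)\le C\varepsilon$.

Divide the points $z$ into $2^n$ classes according to the parities of the coordinates of $z/\rho$. Within a class the supports are disjoint. For each class, draw one function for each of its points, independently, and add them. The absolute value of this sum is the sum of the absolute values, and the sum still satisfies $\|\cdot\|\le CA$ and $\omega(\cdot)\le C\varepsilon$. The union of these $2^n$ families is the required $h$. □

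## 4. Exact representations

The families given by Lemma 2 for different $\varepsilon$ are unrelated, and a uniform limit of their members need not be $C^1$. We shall instead move the members of one family slightly so that, on most of each cell of a fine grid, they agree with multiples of members of a much better family. Correction on successively finer grids is a familiar scheme (see, e.g., [1]), as is the random shift of a grid.

We need to know that two good families have nearly the same distribution of zero sets. This rests on the relation between ridge functions and the Radon transform, which is also the basis of [9].

**Lemma 3.** *Let $\psi:\mathbb R^n\times\mathbb R\to\mathbb R$ be continuous, with $\psi(\lambda a,\lambda b)=|\lambda|\psi(a,b)$ for all real $\lambda$. Suppose that, for some $c>0$, $\psi(a,b)=0$ whenever $|b|\ge c|a|$. Then for every $\eta>0$ there is $\varphi\in C_c^\infty(\mathbb R^n)$ such that*

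$$\Big|\psi(a,b)-\int|a\cdot y+b|\,\Delta\varphi(y)\,dy\Big|\le\eta|a|\quad\text{for all }(a,b).$$

*Proof.* Both terms vanish for $a=0$, so let $|a|=1$. The integral then equals $2\mathcal R\varphi(a,b)$, where $\mathcal R\varphi(a,b)$ is the integral of $\varphi$ over the hyperplane $a\cdot y+b=0$. By the Hahn–Banach theorem, it suffices to show that a finite even signed measure $\nu$ on $S^{n-1}\times\mathbb R$ which annihilates all $\mathcal R\varphi$ is zero.

By truncation, $\nu$ annihilates $\mathcal R\varphi$ for every complex Schwartz function $\varphi$. For $Y\in C^\infty(S^{n-1})$ and $\beta\in C_c^\infty(\mathbb R\setminus\{0\})$, define $\varphi$ by

$$\hat\varphi(\tau a)=Y(a)\beta(\tau)+Y(-a)\beta(-\tau).$$

Since $\mathcal R\varphi(a,b)=(2\pi)^{-1}\int\hat\varphi(\tau a)e^{-i\tau b}d\tau$ and $\nu$ is even, we obtain $\int Y(a)e^{-i\tau b}d\nu=0$ for all $\tau\ne0$. By continuity this also holds for $\tau=0$. Hence $\nu=0$. □

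A *random modification* of a family $g$ is a family $g'$ indexed by pairs consisting of $s$ and a random outcome, whose distribution depends measurably on $s$. We write $\mathbb E$ for the expectation over the outcome.

**Lemma 4.** *For every $\delta\in(0,1)$ there is $\varepsilon\in(0,\delta]$, depending only on $n$ and $\delta$, with the following property. Let $F$ be periodic and Lipschitz, with $\omega(F)\le1$ and $e(F)=0$. Let $g$ be a periodic family with $\mathcal E(F,g)<\varepsilon$, and put $M:=M(g)$. Then for every $\varepsilon'>0$ there is a periodic random modification $g'$ of $g$ such that*

$$\int\mathbb E\|g'_s-g_s\|\,ds\le\delta(1+M), \tag{4.1}$$

$$L(\Phi_{g'}-\Phi_g)\le\delta(1+M), \tag{4.2}$$

$$R(g')+e(F-\Phi_{g'})<\varepsilon'. \tag{4.3}$$

*Proof.* Let $0<\eta\le\delta/2$. We prove (4.1) and (4.2) with $C\eta$ in place of $\delta$, which suffices.

*Step 1: parameters.* Call $\ell=(a,b)\in\mathbb R^n\times\mathbb R$ *near* if $|b|\le2\sqrt n|a|$. A partition of unity on $(S^{n-1}\times\mathbb R)/\pm$ gives nonnegative functions $\psi_1,\dots,\psi_N$, of the kind considered in Lemma 3, with two properties:

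- $\sum_i\psi_i(\ell)\le|a|$, with equality if $\ell$ is near;
- if $\psi_i(\ell)>0$ and $\psi_i(\ell')>0$, then $\ell/|a|$ is within $\eta^2$ of one of $\pm\ell'/|a'|$.

Let $\varphi_i$ correspond to $\psi_i$ in Lemma 3, with tolerance $\eta/N$. Put

$$K:=\max_i\int|y|\,|\Delta\varphi_i(y)|\,dy,\qquad\varepsilon:=\min\{\eta^2,\ \eta/(1+NK)\}.$$

Given $F$, $g$ and $\varepsilon'$, choose $\kappa\in(0,\varepsilon]$ with $\kappa^2+2\kappa M<\varepsilon'$. Lemma 2 gives a family $h=(h_t)$ with $M(h)\le C$ and $\mathcal E(F,h)<\kappa^2$. Choose $r>0$ so that $\mathcal E(F,g)<\varepsilon$ and $\mathcal E(F,h)<\kappa^2$ remain true with $\omega_r$ in place of $\omega$. Let $w_s$ be $\omega_r(g_s)$ plus a positive constant so small that $\int w_s\,ds<\varepsilon$. Finally, let $1/\rho$ be an integer so large that $B(0,r/\rho)$ contains $\overline B(0,\sqrt n)$ and the supports of all $\varphi_i$.

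*Step 2: comparison of the two families.* Fix $z\in\mathbb R^n$ and let $Q_z:=z+\rho[-\frac12,\frac12]^n$. To a periodic Lipschitz function $f$ associate the pair $(a,b)$, where $a$ is the mean of $\nabla f$ on $B(z,r)$ and $b:=f(z)/\rho$. This pair is linear in $f$. We have $|\nabla f-a|\le\omega_r(f)$ almost everywhere on $B(z,r)$, and

$$|\rho^{-1}f(z+\rho y)-a\cdot y-b|\le\omega_r(f)|y|,\qquad|y|<r/\rho. \tag{4.4}$$

Let $\ell_s=(a_s,b_s)$ and $\ell'_t=(a'_t,b'_t)$ be the pairs of $g_s$ and $h_t$. Put $T_z:=\{t:\omega_r(h_t)\le\kappa|a'_t|\}$. Then $\int_{t\notin T_z}|a'_t|\,dt\le\kappa$. Define

$$m_i:=\int\psi_i(\ell_s)\,ds,\qquad m_i':=\int_{T_z}\psi_i(\ell'_t)\,dt,\qquad\bar m_i:=\min\{m_i,m_i'\}.$$

By Lemma 3 and (4.4), $m_i$ is within $\eta M/N+K\varepsilon$ of

$$\rho^{-1}\int\Phi_g(z+\rho y)\,\Delta\varphi_i(y)\,dy.$$

The corresponding estimate holds for $\int\psi_i(\ell_t')\,dt$ and $\Phi_h$. Also $\omega_r(\Phi_g-\Phi_h)\le2\varepsilon$, and $\Delta\varphi_i$ annihilates affine functions. Applying (4.4) to $\Phi_g-\Phi_h$, we obtain

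$$\sum_i|m_i-m_i'|\le\eta(M+C)+4NK\varepsilon+\kappa\le C\eta(1+M). \tag{4.5}$$

*Step 3: construction.* Mollify $g_s$ with radius $\min\{r/2,\ \rho w_s/(2+2L(g_s))\}$, and add the constant $\tau\rho w_s/2$, where $\tau$ is uniformly distributed on $[0,1]$. The result $\tilde g_s$ is smooth, and

$$\sup|\tilde g_s-g_s|\le\rho w_s,\qquad L(\tilde g_s-g_s)\le w_s. \tag{4.6}$$

Given $s$ and $z$, choose a function $k_{s,z}$ as follows. Quotients with zero denominator are read as zero.

- With probability $(\psi_i(\ell_s)/|a_s|)(\bar m_i/m_i)$, assign the label $i$. Then draw $t\in T_z$ with density $\psi_i(\ell_t')/m_i'$ and put $k_{s,z}:=\lambda h_t$. Here $\lambda=\pm|a_s|/|a'_t|$, with the sign chosen so that $|\lambda\ell'_t-\ell_s|\le\eta^2|a_s|$.
- With the remaining probability $p_z(s)$, assign no label and put $k_{s,z}:=\tilde g_s$.

In the first case $\omega_r(\lambda h_t)\le\kappa|a_s|$. Hence, in both cases,

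$$\rho^{-1}\sup_{Q_z}|k_{s,z}-g_s|+L_{Q_z}(k_{s,z}-g_s)\le C(\eta^2\|g_s\|+w_s). \tag{4.7}$$

The integral of the right side over $s$ is at most $C\eta^2(1+M)$. Direct computation gives

$$\int\mathbb E|k_{s,z}|\,ds=\int\beta_z(t)|h_t|\,dt+\int p_z(s)\,\mathbb E|\tilde g_s|\,ds, \tag{4.8}$$

where

$$\beta_z(t):=\mathbf 1_{T_z}(t)\sum_i\frac{\bar m_i}{m'_i}\,\frac{\psi_i(\ell'_t)}{|a'_t|}\in[0,1].$$

Let $\chi$ be smooth and supported in $(-\frac12,\frac12)^n$, with $0\le\chi\le1$, $|\nabla\chi|\le C/\eta$ and $\{\chi=1\}=(1-\eta)[-\frac12,\frac12]^n$. Put $\chi_z(y):=\chi((y-z)/\rho)$, and call $\{\chi_z=1\}$ the *core* of $Q_z$. Draw $\zeta$ uniformly from $[0,\rho)^n$ and define

$$g'_s:=\tilde g_s+\sum_{z\in\zeta+\rho\mathbb Z^n}\chi_z\,(k_{s,z}-\tilde g_s).$$

The labels and indices $t$ are drawn independently for the finitely many $z$ in one period, and repeated periodically. The variable $\tau$ is independent of them and of $\zeta$.

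By (4.6) and (4.7), every outcome satisfies $\|g_s'-g_s\|\le C(\eta^2\|g_s\|+w_s)/\eta$. This proves (4.1). By (R2), every outcome also satisfies

$$\omega(g'_s)\le\kappa\|g_s\|. \tag{4.9}$$

*Step 4: proof of (4.2).* Put $\Phi^\zeta:=\int\mathbb E[\,|g'_s|\mid\zeta\,]\,ds$ and $\Psi^\zeta:=\Phi^\zeta-\Phi_g$. Then $L(\Psi^\zeta)\le C(1+M)$. On the core of a cell $Q_z$ of the grid, (4.7) gives $|\Psi^\zeta|\le C\rho\eta^2(1+M)$, and (4.8) gives

$$\Psi^\zeta=(\Phi_h-\Phi_g)-\int(1-\beta_z(t))|h_t|\,dt+\int p_z(s)\,\mathbb E|\tilde g_s|\,ds. \tag{4.10}$$

We claim that

$$\omega_{Q_z}(|\tilde g_s|)\le C\big(|a_s|\mathbf 1_{\ell_s\text{ near}}+w_s\big). \tag{4.11}$$

If $\tilde g_s$ has no zero in $Q_z$, the left side is at most $3w_s$. Otherwise it is at most $2|a_s|+4w_s$, and $|b_s|\le\sqrt n(|a_s|+w_s)+w_s$. The last inequality implies that $\ell_s$ is near or $|a_s|\le2w_s$. This proves (4.11). The same bound holds for $h_t$, with $\ell_t'$ and $\omega_r(h_t)$ in place of $\ell_s$ and $w_s$.

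Since $\sum_i\psi_i(\ell)=|a|$ for near $\ell$, we have

$$\int_{\ell_s\text{ near}}p_z(s)|a_s|\,ds\le\sum_i(m_i-\bar m_i),$$

$$\int_{\ell'_t\text{ near}}(1-\beta_z(t))|a'_t|\,dt\le\kappa+\sum_i(m_i'-\bar m_i).$$

By (4.5), (4.10) and (4.11), the oscillation of $\nabla\Psi^\zeta$ on the core is therefore at most $C\eta(1+M)$. The core is a cube of side at least $\rho/2$, so the mean of $\nabla\Psi^\zeta$ on it has norm at most $C\eta^2(1+M)$. Thus $|\nabla\Psi^\zeta|\le C\eta(1+M)$ almost everywhere on the cores.

A given point lies outside the cores with probability at most $n\eta$. Averaging $\nabla\Psi^\zeta$ over $\zeta$ proves (4.2).

*Step 5: proof of (4.3).* Fix $x$. For almost every $\zeta$, the point $x$ is either outside all cores or interior to one of them.

In the first case, once the other choices are fixed, $g_s'(x)$ is a nonconstant affine function of $\tau$. So it is nonzero almost surely. By (R2), (R3) and (4.9), $\omega(\Phi^\zeta;x)\le\kappa M$. Put $\beta^\zeta:=0$.

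In the second case $\Phi^\zeta$ is given near $x$ by (4.8). The last term there has $\omega(\cdot\,;x)=0$, because $\tilde g_s$ is smooth and $\tilde g_s(x)\ne0$ almost surely. Put $\beta^\zeta:=\beta_z$.

Let $\beta(t)\in[0,1]$ be the mean of $\beta^\zeta(t)$ over $\zeta$. By (R3),

$$\omega\Big(\Phi_{g'}-\int\beta(t)|h_t|\,dt\,;\,x\Big)\le\kappa M.$$

The family $((1-\beta(t))h_t)$ now shows that $e(F-\Phi_{g'};x)\le\kappa^2+\kappa M$. Since $R(g')\le\kappa M$ by (4.9), this proves (4.3). □

*Proof of Theorem 1.* Assume (ii). Multiply $F$ by a smooth nonnegative function with compact support in $X$ which equals one on $V$. After a dilation and a translation, extend the product periodically. By Lemma 1 and (R2), the resulting function, again denoted by $F$, has $e(F)=0$. After multiplication by a positive constant, $\omega(F)\le1$.

*Iteration.* Let $\delta_j:=2^{-j}$, and let $\varepsilon_j$ be given by Lemma 4. Lemma 2 provides $g^1$ with $\mathcal E(F,g^1)<\varepsilon_1$. Suppose that $\mathcal E(F,g^j)<\varepsilon_j$, and write $M_j:=M(g^j)$. Apply Lemma 4 with a small $\varepsilon'\le\delta_j$. The remainder $F_j:=F-\Phi_{g'}$ satisfies

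$$e(F_j)<\varepsilon',\qquad\omega(F_j)\le3\delta_j(1+M_j).$$

Lemma 2 gives a family $k$ with $M(k)\le C\delta_j(1+M_j)$ and $\mathcal E(F_j,k)\le C\varepsilon'$. Let $g^{j+1}$ be the disjoint union of $g'$ and $k$. If $\varepsilon'$ is small enough, then $\mathcal E(F,g^{j+1})<\varepsilon_{j+1}$.

We have $1+M_{j+1}\le(1+C\delta_j)(1+M_j)$, so $(M_j)$ is bounded. By the Ionescu Tulcea theorem, each family introduced in this process can be realized on one measure space together with all its later modifications. Take the disjoint union of these spaces, and set $g^j_s:=0$ for indices introduced after stage $j$. Then

$$\sum_j\int\|g_s^{j+1}-g_s^j\|\,ds<\infty,\qquad\sum_jL(\Phi_{g^{j+1}}-\Phi_{g^j})<\infty.$$

Hence $g^j_s$ converges in norm, for almost every $s$, to a function $g_s$, and $\int\|g_s-g^j_s\|\,ds\to0$. Since $R(g^j)\to0$, almost every $g_s$ is $C^1$. The functions $\Phi_{g^j}$ converge to $\Phi_g$ uniformly and are Cauchy with respect to $L$. So $L(\Phi_{g^j}-\Phi_g)\to0$, and $F-\Phi_g$ is $C^1$.

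*Reduction to the form (1.1).* Let $E$ be the separable Banach space of periodic $C^1$ functions. Its Borel sets are generated by the point evaluations, so $s\mapsto g_s$ is measurable. The image of $\|g_s\|\,ds$ under $s\mapsto g_s/\|g_s\|$ is a finite Borel measure on the unit sphere of $E$. Such a measure is a multiple of a Borel image of Lebesgue measure. Therefore $\Phi_g=\int_0^1|\gamma(s)|\,ds$ for a bounded Borel map $\gamma:[0,1]\to E$.

By Lusin's theorem there are disjoint compact sets $A_k\subset(0,1)$, of total measure one, on each of which $\gamma$ is continuous. Let $\gamma_k$ equal $\gamma$ on $A_k$ and vanish at $0$ and $1$. On each remaining interval $(\alpha,\beta)$, let it be the linear interpolant plus the constant function $(s-\alpha)(\beta-s)$. The paths $\gamma_k:[0,1]\to E$ are continuous and uniformly bounded. For each $x$, $\gamma_k(s)(x)$ vanishes at most twice in each such interval.

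Let $p_k:=1$ on $A_k$ and $p_k:=2^{-k}$ elsewhere. By (R1)–(R3), $\sum_k\int|\gamma_k|p_k\,ds$ differs from $\Phi_g$ by a $C^1$ function. As $\sum_k\int p_k<\infty$, there are positive $\lambda_k\to0$ with $\sum_k\lambda_k^{-1}\int p_k=1$. Reparameterize $\lambda_k\gamma_k$ by the primitive of $p_k/\lambda_k$, and concatenate these paths. This gives a continuous path $\Gamma:[0,1]\to E$ with $\Gamma(1)=0$ and $F-\int_0^1|\Gamma|\,ds\in E$.

Since $|\Gamma|=[2\Gamma]_+-\Gamma$, we have $F=f+\int_0^1[2\Gamma]_+ds$ for some $f\in E$. Choose $c<\min f$ and put

$$g(x,s):=\begin{cases}4\,\Gamma(2s)(x),&0\le s\le\frac12,\\ 8(s-\frac12)(f(x)-c),&\frac12\le s\le1.\end{cases}$$

This proves (iii). □

## 5. The two dimensional case and its limits

For a compact convex set $Z$ and $u\ne0$, let $Z(u):=\arg\max_{v\in Z}u\cdot v=\partial\sigma_Z(u)$. Note that $Z(u)=Z$ if $Z$ lies in a hyperplane orthogonal to $u$. Consider the condition

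$$\dim Z(u)\le1\quad\text{for all }u\ne0. \tag{5.1}$$

It holds automatically for $n\le2$. Under this condition, ordinary submonotonicity can be split into terms.

**Theorem 2.** *Let $F$ be lower-$C^1$ on an open set $X\subset\mathbb R^n$. Suppose that every $\partial F(x)$ is a zonoid satisfying (5.1). Then $F$ is an integral function and has the representation of Theorem 1(iii).*

*Proof.* We verify termwise submonotonicity at a point, taken to be $0$. Put $Z:=\partial F(0)$. After subtracting a linear function, $\sigma_Z(y)=\int|\xi\cdot y|\,d\nu(\xi)$, where $\nu$ is carried by a set containing no antipodal pair. The face $Z(u)$ is a translate of the zonoid generated by the restriction of $\nu$ to $u^\perp$. By (5.1), this restriction is zero or a single atom.

Upper semicontinuity of $\partial F$, and (2.3) with $y'=0$, give for points $y$ of differentiability

$$\operatorname{dist}(\nabla F(y),Z(u))\to0\quad\text{as }y\to0,\ y/|y|\to u. \tag{5.2}$$

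The same holds with $\sigma_Z$ in place of $F$.

Fix $\varepsilon>0$. Let $u_1,\dots,u_m$ be the atoms of $\nu$ whose masses $c_i$ exceed $\varepsilon$. Put $\tau:=\varepsilon/(4m+1)$ and

$$H_0(y):=\sigma_Z(y)-\sum_ic_i|u_i\cdot y|,\qquad H_i(y):=\sigma_Z(y)-c_i|u_i\cdot y|.$$

Let $D$ be the set of $y\ne0$ at which $F$ and $\sigma_Z$ are differentiable. All points below are taken in $D$.

For $i\ge1$, the sublinear function $H_i$ is differentiable at every nonzero $u\perp u_i$, and there $Z(u)=\nabla H_i(u)+[-c_i,c_i]u_i$. By compactness there is $\kappa>0$ such that

$$|\nabla H_i(y)-\nabla H_i(y')|\le\tau\quad\text{if }|u_i\cdot y|\le\kappa|y|\text{ and }|y-y'|\le\kappa|y|. \tag{5.3}$$

Put $K_i:=\{y\ne0:|u_i\cdot y|\le\gamma|y|\}$. Choose $\gamma\in(0,\kappa]$ so small that these cones are disjoint and $2c_i\gamma(1+2/\kappa)\le\tau$ for all $i$. This is possible because no nonzero vector is orthogonal to two of the $u_i$. By (5.2), after decreasing $\gamma$, there is a neighborhood $U$ of $0$ such that for $y\in K_i\cap U$ we can choose $\theta_i(y)\in[-c_i,c_i]$ with

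$$|\nabla F(y)-\nabla H_i(y)-\theta_i(y)u_i|\le\tau. \tag{5.4}$$

Outside $K_i$ put $\theta_i(y):=c_i\operatorname{sign}(u_i\cdot y)$.

If $u$ is orthogonal to none of the $u_i$, then $Z(u)$ has diameter at most $2\varepsilon$. So we may shrink $U$ until $|\nabla F-\nabla\sigma_Z|\le3\varepsilon$ on $U\setminus\bigcup_iK_i$, and until (2.3) holds on $U$ with $\tau$. Then

$$\Big|\nabla F-\nabla H_0-\sum_i\theta_iu_i\Big|\le3\varepsilon\quad\text{on }U\cap D.$$

The function $H_0$ is an integral function, so Proposition 1 applies to it. It remains to check (2.5) with $\varepsilon_i=4\tau$. There are four cases.

(a) If $y,y'\notin K_i$, the left side of (2.5) is nonnegative.

(b) Let $y\in K_i$ and $y'\notin K_i$, say with $u_i\cdot y'>\gamma|y'|$. Then $0\le\theta_i(y')-\theta_i(y)\le2c_i$, and $u_i\cdot(y-y')\le\gamma(|y|-|y'|)\le\gamma|y-y'|$. The left side is at least $-2c_i\gamma|y-y'|$. The opposite sign is symmetric.

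(c) If $y,y'\in K_i$ and $|y-y'|>\kappa|y|$, then $|u_i\cdot(y-y')|\le\gamma(1+2/\kappa)|y-y'|$. The left side is at least $-\tau|y-y'|$.

(d) If $y,y'\in K_i$ and $|y-y'|\le\kappa|y|$, then (2.3), (5.3) and (5.4) give the lower bound $-4\tau|y-y'|$.

Since $\varepsilon$ is arbitrary, Theorem 1 applies. □

A compact convex set $Z$ is centrally symmetric exactly when $\sigma_Z(h)-\sigma_Z(-h)$ is linear in $h$. Proposition 1 and Theorem 2 therefore give the following.

**Corollary 1.** *Let $n\le2$. A function $F:X\to\mathbb R$ is an integral function if and only if it is lower-$C^1$ and every $\partial F(x)$ is centrally symmetric. For lower-$C^1$ functions, the latter condition means that $F'(x,h)-F'(x,-h)$ is linear in $h$ for every $x$. It holds automatically for $n=1$.*

For $n\ge3$ there are zonoids that violate (5.1), for example cubes. Each of them gives a counterexample with a single point of nondifferentiability.

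**Theorem 3.** *Let $Z\subset\mathbb R^n$ be a zonoid that violates (5.1). There are lower-$C^1$ functions $F^+$ and $F^-$ on $\mathbb R^n$, both $C^1$ off the origin and with subdifferential $Z$ at the origin, such that $F^+$ is an integral function, while $F^-$ is convex and is not an integral function on any neighborhood of the origin.*

*Proof.* If $\sigma_Z(x)=v\cdot x+\int|\xi\cdot x|\,d\nu$, take

$$F^+(x):=v\cdot x+\int\!\!\int_0^1\big|\,\xi\cdot x+\tau|x|^2\big|\,d\tau\,d\nu(\xi).$$

For $x\neq0$ the integrand vanishes only on a null set, so $F^+$ is $C^1$ off the origin. Its directional derivative at $0$ is $\sigma_Z$.

To construct $F^-$, choose a unit vector $u$ and a nondegenerate triangle $T\subset Z(u)$. With $t_k:=4^{-k}$, put

$$P(x):=\tfrac12|x|^2+\max\Big\{\sigma_Z(x),\ \sigma_T(x)+\sup_{k\ge1}\big(t_k\,u\cdot x-\tfrac12t_k^2\big)\Big\}.$$

Then $P$ is strongly convex, and $\sigma_Z+\frac12|\cdot|^2\le P\le\sigma_Z+|\cdot|^2$. So its conjugate $P^*$ is $C^1$, and $d^2/4\le P^*\le d^2/2$, where $d:=\operatorname{dist}(\cdot,Z)$. Define

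$$W(v):=\int_{\mathbb R^n}\Big[\,|v-c|^2-\max_{z\in Z}|z-c|^2\Big]_+^3e^{-|c|^2}dc,\qquad F^-:=(P^*+W)^*.$$

The function $W$ is convex and $C^2$, and $W=O(d^3)$ on bounded sets. Its Hessian is positive definite off $Z$, since every point outside $Z$ lies outside some ball containing $Z$.

The function $F^-$ is finite and convex, with $\partial F^-(x)=\{v:\nabla(P^*+W)(v)=x\}$. For $x=0$ this set is $Z$. For $x\ne0$ it is a convex set, disjoint from $Z$, on which $P^*+W$ is affine. Hence it is a single point, and $F^-$ is $C^1$ off the origin.

For $v\in\partial P(x)$ we have $d(v)^2/4\le P^*(v)\le v\cdot x-\sigma_Z(x)\le d(v)|x|$, so $d(v)\le4|x|$. Consequently

$$0\le P(x)-F^-(x)\le W(v)=O(|x|^3)\quad\text{as }x\to0. \tag{5.5}$$

Put $x_k:=t_ku$ and $r_k:=t_k^{5/2}$. On $B(x_k,r_k)$, for large $k$, the supremum in $P$ is attained at the index $k$ and equals $\frac12t_k^2+o(t_k^2)$, while $\sigma_Z-\sigma_T=O(r_k)$. Thus $P=\frac12|\cdot|^2+\sigma_T+{}$an affine function there. As $u\cdot v$ is constant on $T$, we have $\sigma_T(x_k+r_ky)=\sigma_T(x_k)+r_k\sigma_T(y)$. By (5.5), there are affine functions $l_k$ such that

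$$r_k^{-1}F^-(x_k+r_ky)-l_k(y)\to\sigma_T(y)\quad\text{uniformly for }|y|<1. \tag{5.6}$$

Suppose that $F^-$ has the form (2.1) near $0$. By (A3), $r_k^{-1}F^-(x_k+r_ky)$ differs by a constant and a uniformly vanishing error from

$$\int_\Omega[G_s(0)\cdot y+b_k(s)]_+\,d\mu(s),\qquad b_k(s):=g(x_k,s)/r_k.$$

Truncating $b_k$ at $\pm\max_s|G_s(0)|$ changes this function only by a constant on the unit ball. After truncation, the images of $\mu$ under $s\mapsto(G_s(0),b_k(s))$ lie on one compact set, and a subsequence converges weakly to a measure $\pi$. By (5.6), $\sigma_T$ equals $\int[a\cdot y+b]_+d\pi(a,b)$ plus an affine function on the unit ball. Proposition 1 then shows that the triangle $T=\partial\sigma_T(0)$ is centrally symmetric, a contradiction. □

## 6. Applications

### 6.1. Max-functions

Let $\phi(x):=\max_{j\in J}g_j(x)$, where $J$ is a compact metric space and $g_j(x)$ and $\nabla g_j(x)$ are continuous in $(x,j)$. This function is lower-$C^1$, and $\partial\phi(x)$ is the convex hull of the active gradients [3]. Theorem 2 and Corollary 1 give the following.

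**Corollary 2.** *If at most two indices are active at each point, then $\phi$ is an integral function. For $n=2$, $\phi$ is an integral function if and only if the convex hull of the active gradients is centrally symmetric at each point.*

No continuous selection of the maximizers is required. For example, $\max_{|j|\le1}(x_2j+x_1j^2-j^4)$ is an integral function near the origin, where its half-line of kinks ends. On the other hand, $\max\{0,x_1,x_2\}$ is not an integral function. Together with [11],[12], this shows that in the plane neither the piecewise smooth functions nor the integral functions contain the other class.

### 6.2. Norms

The $p$-norms are basic examples of the almost smooth functions of [11]. For $2<p<\infty$ and $m\ge3$, the space $\ell_p^m$ does not embed isometrically in $L_1$ [7]. Hence $\|\cdot\|_p$ is not the support function of a zonoid, and it is not an integral function on $\mathbb R^m$.

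Nevertheless, $x\mapsto\|H(x)\|_p$ is an integral function for every $C^1$ map $H:\mathbb R^2\to\mathbb R^m$ and every $1<p<\infty$. Indeed, it is lower-$C^1$, and it is $C^1$ where $H\ne0$. Where $H=0$, its subdifferential is a linear image of the dual unit ball, so Corollary 1 applies.

### 6.3. Limits

Termwise submonotonicity passes to limits in the Lipschitz seminorm, because a perturbation with a small Lipschitz constant affects only (2.4). Theorem 1 therefore gives a closure property that requires no compactness of the integrands or bound on the measures.

**Corollary 3.** *Let $F_k$ be integral functions on $X\subset\mathbb R^n$. Suppose that the Lipschitz constant of $F-F_k$ tends to zero on each closed ball in $X$. Then $F$ is an integral function.*

## References

1. Alberti, G.: A Lusin type theorem for gradients. J. Funct. Anal. **100**, 110–118 (1991)
2. Bolker, E.D.: A class of convex bodies. Trans. Amer. Math. Soc. **145**, 323–345 (1969)
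3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York, 1983
4. Daniilidis, A., Georgiev, P.: Approximate convexity and submonotonicity. J. Math. Anal. Appl. **291**, 292–301 (2004)
5. Dontchev, A.L., Qi, H., Qi, L.: Convergence of Newton's method for convex best interpolation. Numer. Math. **87**, 435–456 (2001)
6. Dontchev, A.L., Qi, H., Qi, L.: Quadratic convergence of Newton's method for convex interpolation and smoothing. Constr. Approx. **19**, 123–143 (2003)
7. Dor, L.E.: Potentials and isometric embeddings in $L_1$. Israel J. Math. **24**, 260–268 (1976)
8. E, W., Wojtowytsch, S.: Representation formulas and pointwise properties for Barron functions. Calc. Var. Partial Differential Equations **61**, article 46 (2022)
9. Ongie, G., Willett, R., Soudry, D., Srebro, N.: A function space view of bounded norm infinite width ReLU nets: the multivariate case. In: International Conference on Learning Representations, 2020
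10. Qi, L., Shapiro, A., Ling, C.: Differentiability and semismoothness properties of integral functions and their applications. Math. Program. **102**, 223–248 (2005)
11. Qi, L., Tseng, P.: On almost smooth functions and piecewise smooth functions. Nonlinear Anal. **67**, 773–794 (2007)
12. Rockafellar, R.T.: A property of piecewise smooth functions. Comput. Optim. Appl. **25**, 247–250 (2003)
13. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge, 2014
14. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Amer. Math. Soc. **264**, 77–89 (1981)
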